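# Understanding Small Cuts in Sparse Graphs via Anchored Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the best cut of each size, up to a small linear size, in the giant component of a sparse Stochastic Blockmodel. For connected sets, the optimal conductance falls until the size reaches an explicit multiple of $\log N$. It then rises along a deterministic curve and levels off at a value fixed by the anchored expansion constant of the limiting tree. For unrestricted sets of small linear size, the optimal cut has an explicit limit and can be approximated within $O(\log N)$ edges in polynomial time. This gives the limiting minimum bisection of the Erdős–Rényi graph on an interval of mean degrees above $2\log 2$.

These results also settle when regularization removes the preference of conductance for small sets. The minimizer of Zhang and Rohe's `CoreCut` jumps at a critical regularization, which is always less than 2. Below that value it is exactly the union of the largest dangling sets. Above it, both sides of the partition have linear size.

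## 1 Introduction

On sparse networks, partitions chosen by conductance often separate only a few nodes from the rest. Zhang and Rohe [1] attribute this to **$g$-dangling sets**, which are $g$-node trees attached to the rest of the graph by one edge. They show that sparse random graphs contain many such sets. To explain the regularization of [2], they introduce `CoreCut` and give conditions under which it prefers a given dense set to a given peripheral set. This leaves open which of the exponentially many sets is optimal, and how much regularization is needed to change the answer.

Asking for the optimum at each size leads to the *network community profile* of Leskovec, Lang, Dasgupta and Mahoney [3].

**Definition 1.1.** Let $\mathrm{cut}(S)$ count the edges leaving $S$. Let $\mathrm{Cut}(k)$ be its minimum over $k$-node subsets of the largest component, and $\mathrm{Cut}^{\rm conn}(k)$ its minimum over those that are connected.

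In the networks of [3], the best conductance first falls and then rises with size, and unions of small pieces beat connected sets. Semidefinite programs can bound the profile of a given graph from below [4]. For Erdős–Rényi graphs, the profile was known up to constants. The smallest conductance has order $1/\log N$, and connected sets with at least $A\log N$ nodes and at most half the volume expand at some positive rate [5]; see also [6].

We find the limits, in any supercritical blockmodel with bounded expected degrees and positive connection rates. There are five steps.

1) A recursion on the limiting tree measures the best set containing the root. Below the anchored expansion constant, its solution has an exponential tail, whose rate we identify (Theorem 3.1).

2) This rate determines the connected profile at all sublinear sizes (Theorem 3.2).

3) A second recursion determines the unrestricted profile at small linear sizes (Theorem 3.4).

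4) The minimizer of `CoreCut` jumps from dangling sets to a linear-size cut at a critical value $\tau_G<2$ (Theorem 4.1).

5) Two examples give the minimum bisection near its threshold, and the critical regularization for two planted blocks (Corollaries 5.1 and 5.2).

Several ideas come from earlier work. The isolation of a set, and the isolated sets of Section 7.5, are due to Virág [7]. Chen and Peres [8] proved that supercritical Galton–Watson trees have positive anchored expansion. Exponential bounds were known for sufficiently small expansion rates; see [9, Lemma 3.8] and the references there. Aldous [10] used a distributional recursion to locate the threshold for large light subtrees of a randomly weighted complete graph. That is the closest precedent for the plateau in Theorem 3.2. Earlier work on bisection is discussed in Section 5.

## 2 Notation

**Graph notation.** Each node $v\in\{1,\dots,N\}$ has a type $z_v\in\{1,\dots,r\}$. The fraction of nodes of type $a$ tends to $\pi_a>0$. The graph $G$ has independent edges with probabilities $p_{uv}=B_{z_uz_v}/N$, where $B$ is a fixed symmetric matrix with positive entries. Put
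$$M_{ab}=B_{ab}\pi_b,\qquad d_a=\sum_bM_{ab},\qquad \bar B=\max_{a,b}B_{ab}.$$
We assume that the spectral radius $\rho(M)$ exceeds 1. The $d_a$ may differ, so core–periphery models are included.

The largest component is $\mathcal C$, and $n=|\mathcal C|$. "Whp" means with probability tending to one. Limits of random quantities are in probability.

**Graph cut notation.** Let $E(S)$ count the edges inside $S$. Put $\mathrm{vol}(S)=2E(S)+\mathrm{cut}(S)$. The conductance of $S$ is $\mathrm{cut}(S)/\mathrm{vol}(S)$, and its **$q$-isolation** is
$$\iota_q(S)=q|S|-\mathrm{cut}(S).$$

**Tree notation.** In the tree $T_a$, the root has type $a$. A node of type $b$ has independent Poisson$(M_{bc})$ numbers of children of each type $c$. The tree $T$ has its root type drawn from $\pi$. A *rooted set* is a finite connected set containing the root. Define
$$\zeta=\mathbb P(|T|=\infty),\qquad I=\sup\{t:\mathbb E[e^{t|T|};\,|T|<\infty]<\infty\}.$$
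For the Erdős–Rényi graph of mean degree $d$, $I=d-1-\log d$.

We use standard multitype branching theory [11] and three known facts [12, 13].

- **(F1)** $n/N\to\zeta>0$, and whp all other components have $O(\log N)$ nodes.
- **(F2)** For any property of a fixed-radius neighborhood, the fraction of nodes that have the property and lie in $\mathcal C$ tends to the probability that the root of $T$ has it and $T$ is infinite.
- **(F3)** For each $\epsilon>0$ there is $c>0$ such that whp $\mathrm{cut}(S)\ge cN$ for all $S\subset\mathcal C$ with $\epsilon N\le|S|\le n-\epsilon N$.

## 3 The community profile of sparse and stochastic graphs

### 3.1 A recursion on the tree measures how rare good sets are.

For $q>0$, let $X_{a,q}$ be the supremum of $\iota_q$ over rooted sets of $T_a$. Each child of the root is either included or cut off, so
$$X=q+\sum_{\text{children }i}\max(X_i,-1).\tag{3.1}$$
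Iterating (3.1) from $X=-\infty$ gives an increasing sequence with limit $X_{a,q}$. Define
$$q_*=\sup\{q:X_{a,q}<\infty\text{ a.s. for all }a\}.$$
Let $\rho_q(\theta)$ be the spectral radius of the matrix with entries $\mathbb E[e^{\theta X_{a,q}}]M_{ab}$. It is infinite if any entry is infinite. Put
$$\theta(q)=\sup\{\theta\ge0:\rho_q(\theta)\le1\}.$$
With one type, the condition reads $d\,\mathbb Ee^{\theta X_q}\le1$.

**Theorem 3.1.** *We have $0<q_*<\infty$. Almost surely on survival, $q_*$ equals the anchored expansion constant*
$$\liminf_{k\to\infty}\ \min\{\mathrm{cut}(S)/k:S\text{ is a rooted set of }T,\ |S|=k\}.$$
*For $0<q<q_*$, we have $0<\theta(q)\le I/q$, $\rho_q(\theta(q))\le1$, and*
$$\lim_{x\to\infty}-\tfrac1x\log\mathbb P(X_{a,q}>x)=\theta(q).$$
*Moreover, $q\theta(q)\to I$ as $q\downarrow0$.*

### 3.2 The connected profile falls, rises, and then levels off.

For $0<\kappa<\infty$, define
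$$\beta(\kappa)=\sup_{0<q<q_*}\Big(q-\frac1{\kappa\,\theta(q)}\Big),\qquad\beta(0)=0,\quad\beta(\infty)=q_*.$$
This is a convex function of $1/\kappa$. By Theorem 3.1 it vanishes exactly when $\kappa\le1/I$. It is therefore continuous, and increases strictly from $0$ to $q_*$ on $[1/I,\infty]$.

**Theorem 3.2.** *Suppose that $k\to\infty$, $k=o(N)$, and $k/\log N\to\kappa\in[0,\infty]$. Then*
$$\frac{\mathrm{Cut}^{\rm conn}(k)}k\longrightarrow\beta(\kappa),$$
*and the smallest conductance of a connected $k$-node subset of $\mathcal C$ tends to $\beta(\kappa)/(2+\beta(\kappa))$. If $\kappa<1/I$, then whp $\mathrm{Cut}^{\rm conn}(k)=1$, attained by a dangling set.*

Thus the best conductance falls like $1/(2k)$ until $k\approx(\log N)/I$. It then rises to $q_*/(2+q_*)$ and stays there for all $\log N\ll k\ll N$. The lower bound comes from the following isoperimetric inequality.

**Proposition 3.3.** *For $0<q<q_*$ and $\epsilon>0$, there is $\delta>0$ such that whp every connected $S$ with $|S|\le\delta N$ satisfies*
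$$\mathrm{cut}(S)\ge(q-\epsilon)|S|-\frac{\log N}{\theta(q)}.$$

Local convergence does not give this inequality, because the sets may be rare and may extend across the whole graph. A direct union bound overcounts, because one good set has exponentially many variants. We instead sum over a skeleton with few leaves and optimize over everything attached to it. The condition $\rho_q(\theta)\le1$ is exactly what controls that sum.

### 3.3 Without connectivity, the best cuts are unions of small pieces.

Let $H_q$ be the increasing limit, at the root of $T$, of the recursion
$$H=q+\sum_{\text{children }i}\max\{-1,\min(H_i,1)\}\tag{3.2}$$
started from $H=-\infty$. Define
$$\sigma(q)=\mathbb P(H_q>0,\ |T|=\infty),\qquad\Psi(\alpha)=\int_0^\infty(\alpha-\sigma(q))_+\,dq.$$

**Theorem 3.4.**

*(a) If $\log N\ll k\ll N$, then*
$$\mathrm{Cut}(k)=(1+o(1))\frac{Ik}{\log(N/k)}.$$

*(b) There is $\alpha_0>0$ such that*
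$$\max_{k\le\alpha_0N}\big|\mathrm{Cut}(k)/N-\Psi(k/N)\big|\longrightarrow0.$$
*Whp, a polynomial-time algorithm finds, for every $k\le\alpha_0N$, a $k$-node subset of $\mathcal C$ with cut at most $\mathrm{Cut}(k)+O(\log N)$.*

**Remark 3.5.** If all $d_a$ equal $d$, then $T$ without its types is a Poisson$(d)$ tree. Hence $I$, $\beta$ and $\Psi$ coincide with those of the Erdős–Rényi graph. Up to a small linear size, the limiting profiles carry no trace of the communities, however strong they are.

## 4 The minimizer of `CoreCut` jumps at a critical value below 2.

For a nonempty proper subset $S\subset\mathcal C$, put $\mathrm{vol}_\tau(S)=\mathrm{vol}(S)+\tau|S|$ and
$$R_\tau(S)=\frac{\mathrm{cut}(S)+\tau|S|(1-|S|/n)}{\mathrm{vol}_\tau(S)}.$$
The objective of [1] evaluates this ratio on the side with smaller regularized volume. Equivalently,
$$\texttt{CoreCut}_\tau(S)=\max\{R_\tau(S),R_\tau(\mathcal C\setminus S)\}.$$
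Large dangling sets have value close to $\tau/(2+\tau)$. Define
$$\tau_G=\inf\Big\{\tau>0:\min_S\texttt{CoreCut}_\tau(S)<\frac\tau{2+\tau}\Big\}.$$
Let $g$ be the largest size of a dangling set in $\mathcal C$, and let $S^*$ be the union of all $g$-dangling sets in $\mathcal C$.

**Theorem 4.1.** *We have $g=(1+o(1))(\log N)/I$ and $|S^*|=N^{o(1)}$. There is $c>0$ such that whp $c\le\tau_G\le2-c$. For fixed $\epsilon>0$ and $\bar\tau\ge2$, there is $\delta'>0$, independent of $\epsilon$, such that whp:*

1. *For every $0<\tau\le\tau_G-\epsilon$, the unique optimal partition is $\{S^*,\mathcal C\setminus S^*\}$.*
2. *For every $\tau_G<\tau\le\bar\tau$, both sides of every optimal partition have more than $\delta'N$ nodes.*

Below the transition, increasing $\tau$ does not change the partition at all. This partition also overfits catastrophically in the sense of [1]. An independent graph with the same types has an edge inside $S^*$ with conditional probability at most $\bar B|S^*|^2/N\to0$. So whp the test conductance of $S^*$ is exactly 1.

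## 5 Examples

**Minimum bisection.** Let $G$ be Erdős–Rényi with mean degree $d$, and let $N$ be even. Let $\mathrm{bis}(G)$ be the fewest edges between two halves of its nodes. Łuczak and McDiarmid [14] showed that $\mathrm{bis}(G)$ becomes linear in $N$ when $d$ exceeds $2\log2$, the point at which $\zeta=1/2$. Dembo, Montanari and Sen [15] found its asymptotics as $d\to\infty$.

Percus et al. [16] gave an upper bound by cutting off trees. They argued that the problem remains replica symmetric, and easy to approximate, just above the threshold. Recursion (3.2) is zero-temperature belief propagation, which is used for partitioning in [17]. A related recursion gives the bisection width under a strong planted partition [18]. Without planting, we know of no earlier proof that $\mathrm{bis}(G)/N$ converges for any $d>2\log2$.

**Corollary 5.1.** *There is $d_1>2\log2$ such that, for $2\log2<d<d_1$,*
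$$\frac{\mathrm{bis}(G)}N\longrightarrow\int_0^\infty\Big(\frac12-\mathbb P(H_q>0)\Big)_+dq.$$
*Whp, a bisection within $O(\log N)$ edges of the optimum can be found in polynomial time.*

**Two blocks.** Take two equal blocks with $B_{11}=B_{22}$, mean degree $d$, and ratio $\lambda=B_{12}/B_{11}\in(0,1]$.

**Corollary 5.2.** *Fix $\lambda$ and $\epsilon>0$. For every sufficiently large fixed $d$, whp*
$$|\tau_G-2\lambda|\le\epsilon.$$
*If $\lambda<1$, then whp, for all $\tau\in[2\lambda+\epsilon,d]$, every optimal partition agrees with the blocks on all but $\epsilon N$ nodes.*

The case $\lambda=1$ shows that the universal constant 2 in Theorem 4.1 cannot be lowered.

## 6 Discussion

Dangling sets are optimal among connected sets up to size $(1-o(1))(\log N)/I$, and their unions are asymptotically optimal for $\log N\ll k\ll N$. Larger connected sets are governed by (3.1), and unrestricted sets of small linear size by (3.2). A profile that falls and then rises can therefore be produced by sparsity alone.

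The regularization that `CoreCut` needs does not grow with the degree, although the usual choice of $\tau$ is the mean degree. This statement concerns the exact minimizer, and its spectral relaxation may need more. Two other limitations remain. The constants $\alpha_0$ and $d_1-2\log2$ given by the proof are small. We also do not prove that $\tau_G$ converges at fixed degree.

## 7 Appendix

### 7.1 Preliminary estimates

**Lemma 7.1.** *(a) If $0<\eta\le1$ and $e(e\bar B)^{1+\eta}\delta^\eta\le1/2$, then whp $E(S)\le(1+\eta)|S|$ for all $|S|\le\delta N$.*

*(b) For some $C$, whp every connected $S$ has $\mathrm{vol}(S)\le C(|S|+\log N)$.*

*Proof.* By Chernoff's bound, the expected number of $k$-sets violating (a) is at most $[e(e\bar B)^{1+\eta}(k/N)^\eta]^k$. The sum over $k\le\delta N$ tends to zero.

For (b), the expected number of $k$-node subtrees of $G$ is at most $N(e\bar B)^k$. Given one, the number $Y$ of other edges touching it has $\mathbb Ee^Y\le e^{2\bar Bk}$. Apply Markov's inequality and sum over $k$. ∎

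**Lemma 7.2.** *We have $0<I<\infty$ and $\limsup_k k^{-1}\log\mathbb P(|T_a|=k)=-I$ for every $a$. For $0<t<I$, there are $s,\delta,C>0$ such that*
$$\mathbb E\sum_{S\text{ rooted in }T_a}e^{t|S|-s\,\mathrm{cut}(S)}\le C,\qquad
\mathbb E\sum_{\substack{S\text{ connected in }G\\|S|\le\delta N}}e^{t|S|-s\,\mathrm{cut}(S)}\le CN.\tag{7.1}$$
*Restricting the second sum to sets with $|S|\le k$ and $E(S)\ge|S|-1+j$ multiplies its bound by $(\bar Bk^2/N)^j$. The same $t,s,\delta,C$ work for all sufficiently close model parameters.*

*Proof.* The vector $y_a(t)=\mathbb E[e^{t|T_a|};|T_a|<\infty]$ is the minimal nonnegative solution of
$$y_a=\exp\Big(t+\sum_bM_{ab}(y_b-1)\Big).$$
Its coordinates are finite or infinite together, which gives the formula for the limsup. If $u$ is a Perron vector of $M$, then $1-\epsilon u$ is a strict supersolution at $t=0$ for small $\epsilon$. Hence $I>0$. Considering paths gives $I<\infty$.

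For $t<t'<I$, take $y=y(t')$. For large $s$ and small $\delta$,
$$\exp\Big(t-(1-e^{-s})(d_a-\bar B\delta)+\sum_bM_{ab}y_b\Big)<y_a\quad\text{for all }a.\tag{7.2}$$
This is an open condition on the parameters. The first sum in (7.1) satisfies $Z=e^t\prod_i(e^{-s}+Z_i)$. Induction on height bounds its mean by $y_a$.

For the second sum, choose a spanning tree of each set. The expectation is at most the sum, over trees in the complete graph, of $\prod_{uv}p_{uv}\prod_v\omega_v$, where
$$\omega_v=\exp\big(t-(1-e^{-s})(d_{z_v}-\bar B\delta)+o(1)\big).$$
The total weight $Z_v^h$ of trees rooted at $v$ with height less than $h$ satisfies $Z_v^{h+1}\le\omega_v\prod_u(1+p_{uv}Z_u^h)$. By (7.2) and induction, $Z_v^h\le y_{z_v}$. Finally, a set of at most $k$ nodes has $j$ further internal edges with probability at most $(\bar Bk^2/N)^j$, independently of its cut. ∎

**Explorations.** To *process* a discovered node of $G$, examine its pairs with undiscovered nodes. The neighbors found become its children and are then discovered. Given the past, the numbers of children of each type are independent binomials. If $o(N)$ nodes have been discovered, these converge uniformly to the Poisson offspring law. Unexamined pairs keep their original independent laws.

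### 7.2 Proof of Theorem 3.1

By (3.1), the vector $(\mathbb P(X_{a,q}<\infty))_a$ is a fixed point of the offspring generating function. It is therefore either the all-ones vector or the vector of extinction probabilities. So for $q>q_*$, $X_{a,q}=\infty$ almost surely on survival. On an infinite tree, $X_q$ is finite when $q$ is below the anchored expansion constant and infinite when $q$ is above it. This identifies $q_*$.

By (7.1),
$$\mathbb Ee^{(t/q)X_{a,q}}<\infty\qquad\text{for }0<q\le t/s.\tag{7.3}$$
In particular, $q_*>0$.

**A convolution inequality.** Fix $0<q<q_*$, and write $F_a(x)=\mathbb P(X_a>x)$, which is positive for all $x$. Let $\Omega_R$ be the event that $|X_a|\le R$ and every child $i$ of the root has $X_i\le R$. These events increase to an event of probability one.

For $x\ge2R$, call a child $i$ *leading* if deleting its subtree leaves a tree in $\Omega_R$, with value $X'$, and $X_i>x-X'$. A leading child has $X_i>R$, while all other children have values at most $R$. So it is unique. Its existence implies $X_a=X'+X_i>x$. The subtrees of the root form a Poisson process, so Mecke's formula gives
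$$F_a(x)\ge\sum_bM_{ab}\,\mathbb E[F_b(x-X_a);\Omega_R],\qquad x\ge2R.\tag{7.4}$$
For large $R$, this implies $F_a(x)\ge cF_b(x-1)$ for all $a,b$. Together with monotonicity, it gives
$$|\log F_a(x)-\log F_b(x')|\le C(1+|x-x'|)\qquad(x,x'\ge0).\tag{7.5}$$

**The exponent.** By (7.5), $-x^{-1}\log F_1(x)$ is bounded as $x\to\infty$. Let $\theta$ be its limit along a sequence $x_m\to\infty$. For large $R$, let $\varrho$ and $u$ be the Perron eigenvalue and right eigenvector of
$$K_{ab}=\mathbb E[e^{\theta X_a};\Omega_R]M_{ab}.$$
Let $(a,b)$ be one stationary step of the Markov chain with transition probabilities $K_{ab}u_b/(\varrho u_a)$. Given $(a,b)$, draw $Y$ from the law of $X_a$ restricted to $\Omega_R$ and tilted by $e^{\theta X_a}$.

Put $f_a(x)=\theta x+\log F_a(x)-\log u_a$. Then (7.4) reads
$$e^{f_a(x)}\ge\varrho\,\mathbb E[e^{f_b(x-Y)}\mid a].$$
Jensen's inequality and stationarity give
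$$\log\varrho\le\mathbb E[f_b(x)-f_b(x-Y)].$$
Integrate over $[2R,x_m]$. Since $|Y|\le R$, the right side cancels except within distance $R$ of the endpoints. By (7.5) and the choice of $x_m$, what remains is $o(x_m)$. Hence $\varrho\le1$. Letting $R\to\infty$ gives $\rho_q(\theta)\le1$.

Thus $\theta\le\theta(q)$, and $\theta>0$ because $\rho(M)>1$. Conversely, $\rho_q(\theta')\le1$ implies $\mathbb Ee^{\theta'X_1}<\infty$, so $\theta\ge\theta'$ by Markov's inequality. Every subsequential limit therefore equals $\theta(q)$. By (7.5), the limit is the same for all types.

**Remaining claims.** On a finite tree, $X_q=q|T|$. Lemma 7.2 therefore gives $q\theta(q)\le I$. By (7.3), $\liminf_{q\downarrow0}q\theta(q)\ge t$ for every $t<I$.

Finally, $\mathbb EX_{a,q}\ge q-d_a$. If $q\ge\max_a d_a$, Jensen's inequality gives $\rho_q(\theta)\ge\rho(M)>1$ for all $\theta>0$. Hence $q_*\le\max_a d_a$. ∎

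### 7.3 Proof of Proposition 3.3

Put $\theta=\theta(q)$ and $w_a=\mathbb Ee^{\theta X_{a,q}}$. We choose a large integer $m$, then a small $\eta$, then a small $\delta$. Assume the conclusions of Lemma 7.1, and suppose that $S$ violates the inequality. With $k=|S|$,
$$\iota_q(S)>\epsilon k+\theta^{-1}\log N.$$
In particular, $k\ge(\log N)/(q\theta)$.

**The skeleton.** Root a spanning tree of $S$. Let $W$ be the subtree of nodes with more than $m$ descendants, counting the node itself. It has at most $k/m$ leaves, where a leaf is a node without children in $W$. Each subtree hanging from $W$ has at most $m$ nodes.

Declare $W$ discovered, and process the nodes within distance $m$ of $W$ in breadth-first order. This produces a forest $\mathcal F$ with one tree $\mathcal F_v$ for each $v\in W$. Iterating Lemma 7.1(b) shows that $\mathcal F$ has at most $C_mk$ nodes, where $C_m$ does not depend on $\eta$ or $\delta$. By Lemma 7.1(a), for small $\delta$, at most $\ell=\eta C_mk+1$ edges among these nodes lie outside the tree $W\cup\mathcal F$.

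Let $S'$ consist of the nodes of $S$ whose spanning-tree path to $W$ lies in $\mathcal F$. Then $W\subset S'$ and $|S\setminus S'|\le m\ell$. Each $S'\cap\mathcal F_v$ is a rooted set of depth at most $m$. A forest edge leaving $S'$ either leaves $S$ or is the parent edge of a node in $S\setminus S'$.

Let $X(\mathcal F_v)$ be the maximum of $\iota_q$, computed in $\mathcal F_v$, over rooted sets of depth at most $m$. For small $\eta$ and large $N$,
$$\sum_{v\in W}X(\mathcal F_v)\ge\iota_q(S)-(q+1)m\ell\ge\frac{\epsilon k}2+\frac{\log N}\theta.\tag{7.6}$$

**One skeleton.** Fix a tree $W$ in the complete graph. Its presence in $G$ is independent of $\mathcal F$. We use
$$\mathbb P(\mathrm{Bin}(n',p)=j)\le\frac{(n'p)^j}{j!}e^{-p(n'-j)}.$$
Suppose that at most $C_m\delta N$ nodes have been discovered, with $\delta$ small. Then any offspring vector with total $j$ has probability at most $e^{\eta(1+j)}$ times its Poisson probability. So any typed forest with at most $C_mk$ nodes has probability at most $e^{2\eta C_mk}$ times its probability under independent trees $T_{z_v}$.

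On those trees, $X(\mathcal F_v)\le X_{z_v,q}$. By Markov's inequality, the probability that $\mathcal F$ has at most $C_mk$ nodes and that the sum in (7.6) reaches the stated threshold is at most
$$N^{-1}e^{2\eta C_mk-\theta\epsilon k/2}\prod_{v\in W}w_{z_v}.\tag{7.7}$$

**All skeletons.** By Theorem 3.1, there is a vector $u\ge w$ with $w_a\sum_bM_{ab}u_b\le u_a$. Put $\Gamma=\max_a u_a/w_a$. Give a typed rooted tree a factor $w_a$ for each node of type $a$, and a factor $M_{ab}$ for each parent–child edge of types $(a,b)$.

For a fixed shape with $L$ leaves and root type $a$, the sum of these weights over the other types is at most $\Gamma^{L-1}u_a$. This holds for a single node. If the root has $j\ge1$ children, induction bounds the sum by
$$w_a\Gamma^{L-j}(u_a/w_a)^j\le\Gamma^{L-1}u_a.$$
Hence the sum of $\prod p_{uv}\prod w_{z_v}$ over all embeddings of one skeleton shape is at most $Ne^{o(k)}\Gamma^{k/m}$.

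A plane tree is determined by its contour walk. Here that walk has length at most $2k$ and at most $2k/m$ changes of direction. So there are at most $k(em)^{2k/m}$ shapes. By (7.7), the total probability at size $k$ is at most
$$k(em)^{2k/m}\,\Gamma^{k/m}\,e^{2\eta C_mk+o(k)-\theta\epsilon k/2}\le e^{-\theta\epsilon k/4},$$
for large $m$ and then small $\eta$. The sum over $k\ge(\log N)/(q\theta)$ tends to zero. ∎

### 7.4 Proof of Theorem 3.2

Proposition 3.3 gives the lower bound. For the upper bound, we join pieces of bounded size.

Let $A_{k,j}$ be the event that $T_1$ has a rooted set of size $k$ and cut $j$. A **$(k,j)$-link** starts at a node of type 1. It reveals that node's children and sets aside the last child of type 1 as an unprocessed *exit*, failing if there is none. It explores the remaining tree for $k$ generations and succeeds if that tree satisfies $A_{k,j}$.

Let $J$ count the type 1 children of the root. On $A_{k,j}$ we have $J+1\le k+j$. So the success probability on the tree is
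$$P_{k,j}=\mathbb E\Big[\frac{M_{11}}{J+1};A_{k,j}\Big]\ge\frac{M_{11}}{k+j}\,\mathbb P(A_{k,j}).\tag{7.8}$$
Let $\mathcal K$ be the smallest closed convex set that contains the points $(j/k,-k^{-1}\log P_{k,j})$ and is preserved by increasing either coordinate. By (7.8) and Lemma 7.2, $(0,I)$ is approached within $\mathcal K$ using only links with $j=0$.

**Lemma 7.3.** *For $0<\kappa<\infty$, $(\beta(\kappa),1/\kappa)\in\mathcal K$.*

*Proof.* Otherwise, a line strictly separates this point from $\mathcal K$. Its normal has nonnegative coordinates. Since $\mathcal K$ lies in the nonnegative quadrant, we may increase both coordinates slightly and keep the separation. After normalizing, we obtain $\theta,q>0$ with
$$\theta(q-\beta(\kappa))>1/\kappa,\qquad P_{k,j}\le e^{-\theta(qk-j)}\quad\text{for all }k,j.$$
For $0<q'<q$ and $x\ge0$, (7.8) gives
$$\mathbb P(X_{1,q'}>x)\le\sum_{q'k-j>x}\mathbb P(A_{k,j})\le Ce^{-\theta x}\sum_kk^2e^{-\theta(q-q')k}.$$
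Hence $q\le q_*$, and $\theta(q')\ge\theta$ by Theorem 3.1. For $q'$ close to $q$, this gives $q'-1/(\kappa\theta(q'))>\beta(\kappa)$, a contradiction. ∎

**Lemma 7.4.** *Let $(\beta,c)\in\mathcal K$ and $\epsilon>0$. Suppose that $h\to\infty$ and $Ne^{-(c+\epsilon)h}\ge1$. Whp, $\mathcal C$ contains at least $Ne^{-(c+\epsilon)h}$ disjoint connected $h$-sets, each with cut at most $(\beta+\epsilon)h$.*

*For $(\beta,c)=(0,I)$, they can be taken to be dangling sets, each having a subset with cut $O(1)$ of every smaller size.*

*Proof.* By rational approximation, there is a finite list of links with total size $k_0$, total cut at most $(\beta+\epsilon/2)k_0$, and product of success probabilities greater than $e^{-(c+\epsilon/4)k_0}$. For $(0,I)$, use only links with $j=0$. Abandon a link as soon as it discovers more than $L$ nodes. Choose the constant $L$ so large that the probability bound persists.

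A *trial* starts at an undiscovered node of type 1 in $G$. It runs the list $\lfloor h/k_0\rfloor$ times, starting each link at the previous exit. It then adds $(1,0)$-links until the total size is $h$.

Run $\lceil Ne^{-\epsilon h/4}\rceil$ trials. They discover $O(Nhe^{-\epsilon h/4})=o(N)$ nodes. So each succeeds with conditional probability at least $e^{-(c+\epsilon/2)h}$ for large $N$. Whp there are at least $\frac12Ne^{-(c+3\epsilon/4)h}$ successes.

Condition on the exploration. The undiscovered nodes span an unexamined supercritical blockmodel. By (F1), whp it has a linear-size component, which lies in $\mathcal C$. The last exits of the successful trials are joined to this component independently, each with probability bounded below.

A successful set has an unexamined edge to a discovered node with probability $O(h^2e^{-\epsilon h/4})=o(1)$. By Markov's inequality, whp only a vanishing fraction of them have one. Each remaining set is a tree, and its cut is one more than the sum of the cuts of its links. This proves the first claim and the claim about dangling sets.

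For the last claim, order the nodes link by link. An initial segment consists of complete links, which together have cut at most one, and $O(1)$ further nodes of bounded degree. ∎

**The case $\kappa<\infty$.** If $\kappa<1/I$, apply Lemma 7.4 with $(0,I)$, $h=k$ and small $\epsilon$. For general $\kappa$, apply it with $(\beta(\kappa'),1/\kappa')$ for $\kappa'>\kappa$. Then let $\epsilon\downarrow0$ and $\kappa'\downarrow\kappa$.

**The case $\kappa=\infty$.** Fix $q>q_*$. We build a link with many exits. Let $\zeta_1$ be the survival probability of $T_1$, and choose an integer $J>8/\zeta_1^2$.

Choose $m$ and $R$ so that, with probability at least $\zeta_1/2$, generation $m$ has at most $R$ nodes and at least $J+1$ of type 1. Below the first of these type 1 nodes, search to a fixed depth for a rooted set with $\iota_q\ge R$. Since $X_{1,q}=\infty$ on survival, a large enough depth gives success probability at least $\zeta_1/2$.

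Join this set to generations $0,\dots,m-1$, and use $J$ other type 1 nodes of generation $m$ as exits. The resulting set has $\iota_q\ge0$, even with its exit edges counted in the cut. With a large constant cap on discovered nodes, the link succeeds in $G$ with probability at least $\zeta_1^2/8$, provided $o(N)$ nodes have been discovered.

Run links at the available exits until none remain or the successful links contain at least $k$ nodes. The exits dominate a supercritical branching process. So this attempt reaches size $k$ with probability bounded below, and it discovers $O(k)$ nodes. Among $\lfloor\sqrt{N/k}\rfloor$ attempts, one succeeds whp, and only $o(N)$ nodes are discovered in total.

Delete $O(1)$ leaves successively to reach size exactly $k$. The examined edges contribute at most $qk+O(1)$ to the cut. Unexamined edges contribute $o(k)$ in expectation. The set lies in $\mathcal C$ by (F1). Now let $q\downarrow q_*$.

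Finally, Lemma 7.1(a) gives $E(S)=(1+o(1))k$ uniformly over connected $k$-sets. This proves the statement about conductance. ∎

### 7.5 Proof of Theorem 3.4

Fix $t,s,\delta,C$ from Lemma 7.2. Put $q_1=t/(2s)$ and $K=4/t$. By (7.1), whp
$$\mathrm{cut}(S)>q_1|S|\quad\text{for all connected }S\text{ with }K\log N<|S|\le\delta N.\tag{7.9}$$
We work on this event and on those of (F1) and Lemma 7.1(b).

**Isolated sets.** Following [7], call $S$ *$q$-isolated* if every proper subset has strictly smaller $\iota_q$. Components of such a set are $q$-isolated, and the property persists when $q$ increases. Since $\iota_q$ is supermodular, a $q$-isolated set $S$ satisfies, for any set $A$,
$$\iota_q(A\cup S)\ge\iota_q(A)+\iota_q(S)-\iota_q(A\cap S)\ge\iota_q(A).\tag{7.10}$$
The last inequality is strict unless $S\subset A$. Applying (7.10) twice shows that a union of two $q$-isolated sets is $q$-isolated.

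For $0\le q\le q_1$, let $U_q$ be the union of the connected $q$-isolated subsets of $\mathcal C$ with at most $K\log N$ nodes. Its components also have at most $K\log N$ nodes. Indeed, add the sets one at a time. A newly formed component has $O(\log^2N)$ nodes by Lemma 7.1(b), and it has positive isolation, so (7.9) applies.

Suppose that every component of $S\subset\mathcal C$ has at most $\delta N$ nodes. A minimal maximizer of $\iota_q$ among subsets of $S$ is $q$-isolated. By (7.9), it lies in $U_q$. Therefore
$$\iota_q(S)\le\iota_q(U_q)=:\Lambda(q).\tag{7.11}$$
In particular, $\Lambda(q)=\max_{S\subset U_{q_1}}\iota_q(S)$. So $\Lambda$ is convex, and $\Lambda(q)=\int_0^q|U_x|\,dx$.

**The finite profile.** Let $k<\min(\delta N,n/2,|U_{q_1}|)$. We claim that
$$0\le\mathrm{Cut}(k)-\int_0^{q_1}(k-|U_q|)_+\,dq\le O(\log N).\tag{7.12}$$
The integral equals $\max_{q\le q_1}(qk-\Lambda(q))$, so (7.11) gives the lower bound.

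For the upper bound, note that $U_q$ is increasing and left-continuous in $q$. Take the largest $q$ with $|U_q|\le k$. Both $U_q$ and the right limit $U_{q+}$ maximize $\iota_q$ over subsets of $U_{q_1}$, and $|U_{q+}|>k$. Change the first into the second, one component of $U_{q_1}$ at a time. Every intermediate set is a maximizer. One of them has size in $[k-K\log N,k]$, and its cut is at most $qk-\Lambda(q)$.

Complete this set to size $k$ with nodes of bounded degree. Enough such nodes exist because $G$ has $O(N)$ edges and $k<n/2$. This proves (7.12).

The construction takes polynomial time whp. There are $N^{O(1)}$ connected sets of size at most $K\log N$, by the count of subtrees in Lemma 7.1. Each has $N^{O(1)}$ subsets. The values of $q$ at which $U_q$ changes are fractions with denominator at most $K\log N$.

**The limit.** By (7.1), for $q\le q_1$, the expected number of nodes covered by connected $q$-isolated sets with sizes in $(m,K\log N]$ is at most
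$$C'Ne^{-tm/4},\qquad C'=4C/t.\tag{7.13}$$
Let $U_q^m$ consist of the nodes $v\in\mathcal C$ that belong to a $q$-isolated set within distance $m-1$ of $v$. By Lemma 7.1(b) and (7.9), $U_q^m\subset U_q$. The difference is controlled by (7.13).

On a tree, (7.10) shows that the root belongs to a $q$-isolated subset of generations $0,\dots,m-1$ exactly when it belongs to every maximizer of $\iota_q$ over those generations. Let $A_i$ and $A_i'$ be the optimal values in the subtree of child $i$, with and without that child. The optimal values with and without the root are
$$q+\sum_i\max(A_i,A_i'-1)\qquad\text{and}\qquad\sum_i\max(A_i-1,A_i').$$
Their difference obeys (3.2). So the root belongs to every maximizer exactly when the $m$th iterate of (3.2) is positive. Applying (F2) and then letting $m\to\infty$ gives
$$|U_q|/N\longrightarrow\sigma(q),\qquad0<q\le q_1.\tag{7.14}$$

The function $\sigma$ is nondecreasing. It is positive because a dangling path with more than $1/q$ nodes is $q$-isolated. Take $\alpha_0=\frac12\min\{\delta,\zeta/2,\sigma(q_1)\}$. Then (7.12), (7.14) and bounded convergence prove part (b).

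**Sublinear sizes.** For part (a), put $h=\lfloor\log(N/k)/(I+\epsilon)\rfloor$. Lemma 7.4 supplies enough disjoint $h$-dangling sets to give $\mathrm{Cut}(k)\le k/h+O(1)$. Here $k/h\to\infty$.

Conversely, put $q=(1-\epsilon)I/\log(N/k)$, which tends to zero. Each component $S$ of $U_q$ has $1\le\mathrm{cut}(S)<q|S|$, so $|S|>1/q$. Apply (7.1) again, with $t$ close to $I$. The expected number of nodes in such sets is at most
$$Ne^{-(1-\epsilon/2)I/q}=o(k).$$
By (7.11), $\mathrm{Cut}(k)\ge q(k-|U_q|)=(1-o(1))qk$. Let $\epsilon\downarrow0$. ∎

We also need a uniform bound. For constants $c,\delta''>0$ depending only on $t,s,\delta,C$, whp
$$\mathrm{cut}(S)\ge\frac{c|S|}{\log(N/|S|)}\qquad\text{for all }S\subset\mathcal C\text{ with }1\le|S|\le\delta''N.\tag{7.15}$$
To see this, choose $j_0\ge1/q_1$ with $C'e^{-tj_0/8}<1$. Whp $|U_{1/j}|\le Ne^{-tj/8}$ for all $j\ge j_0$. For each fixed $j$, this follows from (7.13) and (7.14). For large $j$, Markov's inequality gives summable failure probabilities. Now apply (7.11) with $q=1/j$ and $j=\lceil(8/t)\log(2N/|S|)\rceil$.

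### 7.6 Proof of Theorem 4.1

**The largest dangling sets.** By (7.1), for each $t<I$, whp the second sum there is at most $N\log N$. So connected sets with bounded cut and at most $K\log N$ nodes have size at most $(1+o(1))(\log N)/I$.

By (7.9), no dangling set has size in $(K\log N,\delta N]$. A larger dangling set would contain one of such a size, because all degrees are $O(\log N)$. With Lemma 7.4, this gives $g=(1+o(1))(\log N)/I$. The same bound on the sum, with $t\uparrow I$, gives $|S^*|=N^{o(1)}$.

Two sets cut off by bridges are nested, are disjoint, or cover $\mathcal C$. So distinct $g$-dangling sets are disjoint. They are also nonadjacent, since otherwise two of them would form a component.

**Small sets.** Define
$$D_\tau^0(S)=\mathrm{cut}(S)+\tau(|S|-E(S)),\qquad D_\tau(S)=D_\tau^0(S)-\tau\Big(1+\frac\tau2\Big)\frac{|S|^2}n.$$
Direct calculation gives
$$R_\tau(S)-\frac\tau{2+\tau}=\frac2{2+\tau}\cdot\frac{D_\tau(S)}{\mathrm{vol}_\tau(S)}.\tag{7.16}$$
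For a $j$-dangling set,
$$\frac{D_\tau^0(S)}{\mathrm{vol}_\tau(S)}=\gamma_j:=\frac{1+\tau}{(2+\tau)j-1}.$$

All estimates below are uniform in $0<\tau\le\bar\tau$. Choose $\delta'\le\min(\delta,\delta'')$ so that Lemma 7.1(a) applies with $\eta=\min(1,q_1/(2\bar\tau))$. By (7.15), we may also require that the quadratic term in $D_\tau(S)$ is at most $\mathrm{cut}(S)/4$ for $|S|\le\delta'N$. Call such subsets of $\mathcal C$ *small*.

We claim that every small connected $S$ has $D_\tau^0(S)\ge\mathrm{cut}(S)/2$, and that $D_\tau^0(S)/\mathrm{vol}_\tau(S)\ge\gamma_{g-1}$ unless $S$ is $g$-dangling. There are three cases.

- If $\mathrm{cut}(S)>q_1|S|$, the choice of $\eta$ gives the first inequality, and the ratio is bounded below by a positive constant.
- Suppose that $\mathrm{cut}(S)\le q_1|S|$ and $S$ has a cycle. Then $|S|\le K\log N$. By the cycle bounds in Lemma 7.2, whp all such sets have $E(S)=|S|$ and $|S|=O(\log\log N)$. Both claims follow.
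- Otherwise, $S$ is a tree with at most $K\log N$ nodes and cut $j\ge1$. Its ratio is $(j+\tau)/((2+\tau)|S|+j-2)$. The claim is immediate if $j=1$, or if $j$ exceeds a large constant. For the remaining $j$, use $|S|\le(1+o(1))g$ and $(j+\tau)/(1+\tau)\ge1+1/(1+\bar\tau)$.

Since $D_\tau^0$ is additive over components, every nonempty small set satisfies
$$D_\tau(S)\ge\mathrm{cut}(S)/4>0.\tag{7.17}$$

We next show that $S^*$ uniquely minimizes $R_\tau$ among small sets. If $|S|\ge N/\log^3N$, then (7.15) and (7.17) give $D_\tau(S)/\mathrm{vol}_\tau(S)\ge c/\log\log N>\gamma_g$.

Otherwise, let $S_2$ be the union of the components of $S$ that are not $g$-dangling. The difference $\gamma_{g-1}-\gamma_g$ has order $\log^{-2}N$. So if $S_2$ is nonempty,
$$D_\tau(S)-\gamma_g\mathrm{vol}_\tau(S)\ge\frac{c|S_2|}{\log^2N}-\frac{C(|S_2|^2+|S^*|^2)}N>0.$$
Finally, on unions of $g$-dangling sets, the ratio $D_\tau/\mathrm{vol}_\tau$ equals $\gamma_g$ minus a positive multiple of $|S|$. It is smallest at $S^*$. In particular,
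$$\texttt{CoreCut}_\tau(S^*)=R_\tau(S^*)=\frac\tau{2+\tau}+O(1/\log N).\tag{7.18}$$

**Bounds on $\tau_G$.** If neither side of a partition is small, (F3) gives $D_0(S)=\mathrm{cut}(S)\ge cN$. Also, $|\partial_\tau D_\tau(S)|=O(N)$. Together with (7.17), this bounds $\tau_G$ below by a positive constant.

By (F2), $\mathcal C$ has linearly many leaves attached to nodes of degree two. So it has a matching with $m\ge cN$ edges. Assign each matched pair, and each unmatched node, to an independent uniformly random side. Degrees are $O(\log N)$, so Chebyshev's inequality gives a partition for which both sides satisfy
$$|S|=n/2+o(N),\qquad\mathrm{cut}(S)-2E(S)=-m+o(N).$$
Hence $D_2(S)=-m+o(N)$ on both sides. The derivative bound gives $\tau_G\le2-c$, after decreasing $c$.

**The jump.** For each nonempty proper $S$, the function $\tau\mapsto D_\tau(S)$ is concave and positive at zero. Once negative, it stays negative. So for $\tau>\tau_G$, every optimal partition has $D_\tau<0$ on both sides. By (7.17), neither side is small if $\tau\le\bar\tau$. This proves part 2.

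At $\tau_G$, every partition has a side with $D_{\tau_G}(S)\ge0$. Suppose that neither side is small and $\tau\le\tau_G-\epsilon$. Concavity gives
$$D_\tau(S)\ge(1-\tau/\tau_G)\,\mathrm{cut}(S)\ge c\epsilon N/2.$$
By (7.16) and (7.18), this partition is worse than $S^*$. All other partitions have a small side, and these were treated above. This proves part 1. ∎

### 7.7 Proofs of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** Put $d_0=2\log2$ and $\alpha=\zeta(d)-1/2$. Then $\alpha\downarrow0$ as $d\downarrow d_0$. By Lemma 7.2, the constants $q_1$ and $\delta$ can be held fixed near $d_0$. Dangling paths give
$$\sigma(q_1)\ge\zeta\,(de^{-d})^{\lfloor1/q_1\rfloor+1},$$
so $\alpha_0$ can also be held fixed.

Put $k_0=n-N/2=(\alpha+o(1))N$. Every bisection splits $\mathcal C$ into two parts, the smaller of which has at least $k_0$ nodes. Conversely, removing any $k_0$ nodes from $\mathcal C$ leaves one half of a bisection. Thus
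$$\min_{k_0\le k\le n/2}\mathrm{Cut}(k)\le\mathrm{bis}(G)\le\mathrm{Cut}(k_0).$$

Couple $G$ to contain an Erdős–Rényi graph of mean degree $d_0$, with giant $\mathcal C_0$. If $\alpha<\alpha_0/3$, then whp $\mathcal C_0\subset\mathcal C$ and $|\mathcal C\setminus\mathcal C_0|\le\alpha_0N/2$. Applying (F3) at $d_0$ gives $\mathrm{Cut}(k)\ge c_0N$ for $\alpha_0N\le k\le n/2$, with $c_0$ independent of $d$. Since $\Psi(\alpha)\le q_1\alpha$, these sizes cannot be optimal when $d$ is close to $d_0$.

The integral in (7.12) is nondecreasing in $k$. Hence $\mathrm{bis}(G)=\mathrm{Cut}(k_0)+O(\log N)$. Theorem 3.4 gives the algorithm and the limit $\Psi(\alpha)$. A finite tree is $q$-isolated for every $q>0$, so $\sigma(q)=\mathbb P(H_q>0)-(1-\zeta)$. This gives the stated integral. ∎

**Proof of Corollary 5.2.** Fix a small $\eta\le1/8$, and put $\delta_d=d^{-3/\eta}$. For large $d$, Lemma 7.1(a) applies with $\eta$ and $\delta_d$. Also, (7.2) holds with $t=s=1$, $\delta=1/10$ and $y_a=1/d$. The constants in (7.15) are therefore absolute, and (7.17) holds with $\bar\tau=2$ and $\delta'=\delta_d$. So nonempty sets with $|S|\le\delta_dN$ satisfy
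$$R_\tau(S)>\frac\tau{2+\tau}\quad(\tau\le2),\qquad
R_\tau(S)\ge\frac{\tau(1-|S|/n)}{2+2\eta+\tau}\ge\frac\tau{2+\tau}-O(\eta)\quad(\tau>0).\tag{7.19}$$

For $k\ge\delta_dN$, there are $e^{O(k\eta^{-1}\log d)}$ sets of size $k$. For each, $\mathrm{cut}(S)$ and $E(S)$ are within $\eta dk$ of their means, except with probability $O(e^{-c\eta^2dk})$. For large $d$, these estimates hold simultaneously whp, and $n\ge(1-\eta)N$.

Suppose that such a set contains fractions $x+y$ and $x-y$ of the two blocks. Its expected volume is $dxN+o(N)$, and
$$2\,\mathbb E E(S)=dN\Big(x^2+\frac{1-\lambda}{1+\lambda}y^2\Big)+o(N).$$
Put $\nu=\frac d{d+\tau}\cdot\frac{1-\lambda}{1+\lambda}$. Uniformly in $\tau$,
$$R_\tau(S)=\frac{1-\nu}2+(1+\nu)\Big(\frac12-x\Big)+\nu\Big(x-\frac{y^2}x\Big)+O(\eta).\tag{7.20}$$
On the side with fewer nodes, $|y|\le x\le1/2$, so the two middle terms are nonnegative. Both sides of the planted partition of $\mathcal C$ have value $(1-\nu)/2+O(\eta)$.

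For $\tau\le3$, we have $(1-\nu)/2=\lambda/(1+\lambda)+O(1/d)$. The increasing function $\tau/(2+\tau)$ equals $\lambda/(1+\lambda)$ at $\tau=2\lambda$. So (7.19) and (7.20) give $|\tau_G-2\lambda|\le\epsilon$, for small $\eta$ and then large $d$.

Now let $\lambda<1$ and $2\lambda+\epsilon\le\tau\le d$. Then $\tau/(2+\tau)-(1-\nu)/2$ and $\nu$ are both bounded below by positive constants depending only on $\lambda$ and $\epsilon$. By (7.19), the smaller side of an optimal partition has more than $\delta_dN$ nodes. Comparing it with the planted partition in (7.20) forces $x=1/2-O(\eta)$ and $|y|=1/2-O(\eta)$, with constants depending on $\lambda$. Taking $\eta$ small completes the proof. ∎
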